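\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}

\title{\bf A Short Proof of Sparse Reconstruction in Pairs of Orthonormal Rational Function Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:\quad
Xiong, Chai and Zhang gave a bound on the number of random frequency samples from which $l_1$ optimization recovers a sparse transfer function in a pair of orthonormal bases. We give a short proof that needs no concentration inequality for matrices or vectors. The scalar Bernstein inequality and a union bound over sign vectors show that every row of the sampling error of the Gram matrix has small $l_1$ norm on the support, and nothing else about the samples is used. The original statement needs a correction, because its derivation squares a quantity that may be negative and has $\frac12+\rho$ in place of $\frac12-\rho$, where $\rho$ is the norm of the cross Gram matrix on the support. We prove the corrected statement, with a better bound. When the squared quantity is positive, we also prove the formula as printed for $\rho\le\rho_0=0.338\ldots$, and show that it is false for every larger $\rho$.

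\medskip
\noindent{\bf Key words}:\quad sparse reconstruction; pairs of orthonormal bases; random sampling; $l_1$ optimization.

\section{Introduction}

A signal that needs many terms in each of two orthonormal bases may need only a few in their union. Donoho and Huo [1] and Elad and Bruckstein [2] showed that, for incoherent bases, a sufficiently sparse representation is unique and can be found by $l_1$ optimization. Xiong, Chai and Zhang [3] studied this question for transfer functions expanded in two orthonormal rational function (ORF) bases and observed at $m$ random frequencies. Their main result, Theorem 4 of [3], concerns a fixed support carrying random signs, and gives a value of $m$ sufficient for exact recovery. It is applied to system identification in [4]. The uncertainty principle and the uniqueness statement in [3] are independent of this theorem and are not treated here.

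The proof in [3] follows Cand\`es and Romberg [5]. A dual vector is constructed by least squares, and two random objects are estimated: the sampled Gram matrix on the support, in spectral norm, and the correlations of the other columns with the support, in Euclidean norm. This takes symmetrization, Rudelson's lemma and two applications of Talagrand's inequality.

The shortest later arguments for random signs that we know keep both estimates, and obtain them from the matrix and vector Bernstein inequalities; see [6, Chapter 12], [7] and [8]. The golfing scheme [9], [10] dispenses with random signs, but adds an iterative construction to these tools. The recovery theorems of [7]--[10] assume that the full Gram matrix is the identity, or at least invertible, which need not be so for a pair of bases.

Our observation is that one scalar estimate can replace both. The bound of [3] is quadratic in the sparsity $s$, so it can pay for a union bound over all $2^s$ sign vectors. That union bound controls the $l_1$ norms of the rows of the sampling error. These norms bound its spectral norm on the support, and they also bound its contribution to each entry of the dual vector.

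The ingredients have precedents. The dual criterion is that of Fuchs [11], and the least squares dual vector with Hoeffding's inequality for the signs is used in [5]. Row sums of a Gram matrix are Tropp's cumulative coherence [12]. Random signs are used in [13] to bound the entries of an inverse Gram matrix applied to a sign vector. Our scalar tail bound is essentially the off-support estimate of [9] (see also [10, Lemma 11]), and scalar concentration with a union bound over a net is the method of [14]. We have not seen these combined as below.

This paper contributes:

$\bullet$ A proof of the recovery theorem from two classical scalar inequalities, with an explicit constant and a smaller failure probability.

$\bullet$ The exact range of $\rho$ in which the formula printed in [3] is valid.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the whole proof of the recovery theorem, and Section 5 concludes. The two appendices serve only to locate the point at which the printed formula stops being true.

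\section{Sparse reconstruction using a pair of bases}

Let $\{\phi_k\}$ and $\{\psi_l\}$ be two ORF bases, and consider a transfer function
$$
H(z)=\sum_{k=1}^{n_1}\theta_k^\phi\phi_k(z)+\sum_{l=1}^{n_2}\theta_l^\psi\psi_l(z)
$$
with coefficient vector $\theta\in\mathbb R^n$, where $n=n_1+n_2\ge2$. The values of $H$ at the $N$-th roots of unity form the vector $A\theta$, where the columns of $A=[\Phi\ \ \Psi]$ are the sampled basis functions. As in Theorem 4 of [3], the only assumption on $A\in\mathbb C^{N\times n}$ is that
\begin{equation}\label{gram}
G:=\frac1N A^*A=\begin{bmatrix}I&\Phi^*\Psi/N\\ \Psi^*\Phi/N&I\end{bmatrix}.
\end{equation}
Let $\mu$ be the largest modulus of an entry of $\Phi^*\Psi/N$, and let $\mu_M$ be the largest modulus of an entry of $A$.

Fix a support $T=T_1\cup T_2$ of size $s\ge1$, where $T_1$ indexes columns of $\Phi$ and $T_2$ columns of $\Psi$. Put
$$
B=\frac1N\Phi_{T_1}^*\Psi_{T_2},\qquad \rho=\|B\|\le1,\qquad
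F=G_{TT}=\begin{bmatrix}I&B\\B^*&I\end{bmatrix},
$$
where $\|\cdot\|$ is the spectral norm. The eigenvalues of $F$ lie in $[1-\rho,1+\rho]$.

A set $\Omega$ of $m\le N$ rows and a sign vector $\tau\in\{\pm1\}^T$ are chosen independently and uniformly. We say that \emph{recovery holds} if every $\theta$ with support $T$ and signs $\tau$ is the unique solution of
$$
(P_1):\quad \min_{\hat\theta}\|\hat\theta\|_1\quad\mbox{subject to}\quad A_\Omega\hat\theta=A_\Omega\theta .
$$
All results below are valid whether $\hat\theta$ ranges over $\mathbb R^n$ or over $\mathbb C^n$. Throughout, $0<\delta<1$ and $L=\log(2n/\delta)$.

\section{The number of measurements sufficient for exact reconstruction}

Define
$$
\kappa=\kappa(\rho)=\frac{1-\rho^2}{\sqrt{1+\rho^2}},
\qquad\mbox{so that}\qquad 1-\rho\le\kappa\le\min\{1,\,2(1-\rho)\}.
$$

\begin{theorem}\label{main}
Let $A$ satisfy \eqref{gram}, and suppose that $\gamma:=\kappa-\mu\sqrt{2sL}>0$. If
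$$
m\ge 272\,\gamma^{-2}\mu_M^2\,s(s+L),
$$
then recovery holds with probability at least $1-2\delta$.
\end{theorem}

To compare this with [3], write
$$
\Delta_\pm=\frac{\frac12\pm\rho}{\sqrt{2L}}-\mu\sqrt s .
$$
Theorem 4 of [3] asserts that recovery holds with probability exceeding $1-6\delta$ when
\begin{equation}\label{old}
m\ge C\mu_M^2\,\max\Big\{s,\ \log\frac n\delta,\ \frac4{\Delta^2}\Big\}^2
\end{equation}
with $\Delta=\Delta_+$. Two points in its derivation need repair.

First, Section 5 of [3] squares an inequality that can hold only if $\Delta_+>0$, so positivity is an unstated hypothesis. It cannot be dropped. If $\Phi=\Psi$ is one column of ones and $s=1$, then $\Delta_+<-\frac12$ and \eqref{old} holds for large $m$ and $N$, but $(P_1)$ never has a unique solution.

Second, Theorem 5 of [3] bounds the smallest eigenvalue of the normalized sampled Gram matrix on $T$ from below by $\frac12-\rho$. The display following that theorem, and then Lemma 8, use $\frac12+\rho$ instead. The corrected statement therefore has $\Delta=\Delta_->0$.

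We prove the corrected statement, and also the printed one for every value of $\rho$ at which it is true. Let $\rho_0=0.338\ldots$ be the unique root of $\kappa(\rho)=\frac12+\rho$ in $[0,1]$.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that \eqref{old} implies recovery with probability exceeding $1-6\delta$ in each of the following cases:

(a) $\Delta=\Delta_->0$;

(b) $\Delta=\Delta_+>0$ and $\rho\le\rho_0$.
\end{corollary}

\begin{proof}
In case (a), $\gamma>\kappa-(\frac12-\rho)\ge\frac12$. In case (b) with $\rho\le\frac13$, we have $\gamma>\kappa(\frac13)-\frac56>\frac1{101}$. Since $s(s+L)\le3\max\{s,\log(n/\delta)\}^2$, Theorem \ref{main} applies in both cases. The remaining interval $\frac13<\rho\le\rho_0$ is treated in Appendix B.
\end{proof}

\begin{proposition}\label{sharp}
Let $0\le\rho\le1$, $c>\kappa(\rho)$ and $C>0$. There are two ORF bases and a choice of $n_1,n_2,N,T,\delta$ and $m<\min\{n,N\}$, satisfying \eqref{gram} and $\|B\|=\rho$, for which \eqref{old} holds with $\Delta=c/\sqrt{2L}-\mu\sqrt s>0$, but recovery fails with probability greater than $6\delta$.
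\end{proposition}

\noindent{\bf Proof:} See Appendix A.

\begin{remark}
(a) Taking $c=\frac12+\rho$ shows that the printed formula is false for every $\rho>\rho_0$, even when $\Delta_+>0$. The proposition also shows that $\kappa(\rho)$ cannot be increased in Theorem \ref{main}, for any $\rho$.

(b) In the corrected statement the proof uses only $m\ge1088\,\mu_M^2s(s+L)$. The term $4/\Delta^2$ is not needed, and the dependence on $\log(n/\delta)$ is linear. Like \eqref{old}, the bound is quadratic in $s$; we do not aim at the linear dependence known for a single basis [5].
\end{remark}

\section{Proof of Theorem \ref{main}}

We use two scalar inequalities [6, Chapters 7 and 8]. Bernstein's inequality says that if $Z_1,\dots,Z_m$ are independent copies of a real random variable $Z$ with $|Z|\le b$ and $\mathbf EZ^2\le\sigma^2$, then for $u>0$
\begin{equation}\label{bern}
P\Big(\frac1m\sum_{k=1}^mZ_k-\mathbf EZ>u\Big)\le\exp\Big(-\frac{mu^2}{2\sigma^2+4bu/3}\Big).
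\end{equation}
Hoeffding's inequality says that, for every fixed $v\in\mathbb C^T$,
\begin{equation}\label{hoef}
P\big(|v^*\tau|>\sqrt{2L}\,\|v\|_2\big)\le2e^{-L}=\delta/n .
\end{equation}

Draw row indices $r_1,\dots,r_m$ independently and uniformly. If some coincide, enlarge the set of indices drawn to size $m$ by adding other indices uniformly at random. By symmetry the resulting set is uniform, so we may take it to be $\Omega$. With $a_r$ denoting the $r$-th row of $A$, put
$$
\widehat G=\frac1m\sum_{k=1}^m a_{r_k}^*a_{r_k},\qquad \widehat F=\widehat G_{TT}.
$$
Let $D$ and $E$ be the $n\times s$ matrices formed by the columns in $T$ of $G-I$ and of $\widehat G-G$, respectively. Thus $D$ records the coherence of the bases, and $E$ is the sampling error. The rows of $E$ in $T$ form the Hermitian matrix $E_T=\widehat F-F$.

The first lemma is the usual dual criterion in this notation.

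\begin{lemma}\label{dual}
Suppose that $\widehat F$ is invertible, and put $w=\widehat F^{-1}\tau$ and $\xi=Dw+Ew$. Then $w=\tau-\xi_T$, and recovery holds if $\|\xi\|_\infty<1$.
\end{lemma}

\begin{proof}
Extend $w$ by zeros and let $\pi=\widehat Gw=w+\xi$. Then $\pi=\tau$ on $T$, which gives the first claim, and $\pi=\xi$ on $T^c$. If $A_\Omega h=0$ and $h\ne0$, then $\widehat Gh=0$. Hence $\pi^*h=0$, and $h_{T^c}\neq0$ because $\widehat F$ is invertible. So $\|\xi\|_\infty<1$ gives
$\|\theta+h\|_1>\RE\pi^*(\theta+h)=\|\theta\|_1$.
\end{proof}

The next lemma is the only estimate on the samples.

\begin{lemma}\label{rows}
Let $0<\epsilon\le\frac14$ and $m\ge17\epsilon^{-2}\mu_M^2s(s+L)$. With probability at least $1-\delta$, every row of $E$ has $l_1$ norm at most $\epsilon$.
\end{lemma}

\begin{proof}
Fix an index $t$ and a vector $x\in\mathbb C^T$ with $\|x\|_2^2\le s$. Then $\RE(Ex)_t$ is the centered average of $m$ independent copies of
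$$
Z=\RE\Big(\overline{A_{rt}}\sum_{j\in T}A_{rj}x_j\Big),\qquad r\mbox{ uniform}.
$$
Here $|Z|\le\mu_M^2s$ and $\mathbf EZ^2\le\mu_M^2\,x^*Fx\le2\mu_M^2s$. By \eqref{bern},
\begin{equation}\label{tail}
P\Big(\RE(Ex)_t>\frac\epsilon2\Big)\le\exp\Big(-\frac{m\epsilon^2}{17\mu_M^2s}\Big).
\end{equation}
Take the union over all $t$ and all $x\in\{\pm1\}^T\cup\{\pm i\}^T$. Its probability is at most $2n\,2^se^{-s-L}\le\delta$. The maxima of $\RE(Ex)_t$ over these two sets of vectors are the $l_1$ norms of the real and imaginary parts of row $t$. Outside the union, each is at most $\epsilon/2$.
\end{proof}

The last lemma is deterministic and explains the constant $\kappa$.

\begin{lemma}\label{block}
If $\rho<1$ and $g^*$ is a row of $D$, then $\|F^{-1}g\|_2\le\mu\sqrt s/\kappa$.
\end{lemma}

\begin{proof}
By \eqref{gram}, $\|g\|_2\le\mu\sqrt s$ and $g$ vanishes on $T_1$ or on $T_2$, say on $T_2$. Writing $F^{-1}g=(x,y)$ gives $y=-B^*x$ and $(I-BB^*)x=g_{T_1}$. Hence $\|y\|_2\le\rho\|x\|_2$ and $\|x\|_2\le\|g\|_2/(1-\rho^2)$.
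\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
Take $\epsilon=\gamma/4$, and condition on samples for which the conclusion of Lemma \ref{rows} holds. Gershgorin's theorem gives $\|E_T\|\le\epsilon\le\kappa/4$. Since $\|F^{-1}\|\le2/\kappa$, the matrix $\widehat F=F+E_T$ is invertible. Let $w$ and $\xi$ be as in Lemma \ref{dual}.

Each entry of $Dw$ has the form $v^*\tau$, where $v=\widehat F^{-1}g$ and $g^*$ is a row of $D$. From $v=F^{-1}g-F^{-1}E_Tv$ and Lemma \ref{block},
$$
\|v\|_2\le\frac{\mu\sqrt s+2\epsilon\|v\|_2}{\kappa},
\qquad\mbox{that is,}\qquad
\|v\|_2\le\frac{\mu\sqrt s}{\kappa-2\epsilon}.
$$
These $n$ vectors do not depend on $\tau$. By \eqref{hoef}, with probability at least $1-\delta$,
$$
\|Dw\|_\infty\le\frac{\mu\sqrt{2sL}}{\kappa-2\epsilon}=\frac{\kappa-4\epsilon}{\kappa-2\epsilon}<1-2\epsilon .
$$
Lemma \ref{rows} and the identity $w=\tau-\xi_T$ give $\|Ew\|_\infty\le\epsilon(1+\|\xi\|_\infty)$. Adding the two bounds,
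$$
\|\xi\|_\infty<1-\epsilon+\epsilon\|\xi\|_\infty .
$$
Thus $\|\xi\|_\infty<1$, and recovery holds by Lemma \ref{dual}. The total failure probability is at most $2\delta$.
\hfill$\Box$

\section{Conclusion}

Exact reconstruction in a pair of ORF bases follows from one bound on the row sums of the sampling error and one application of Hoeffding's inequality. The union bound over sign vectors is what makes this sufficient. Estimating the entries of a row separately and adding would require $m$ of order $\mu_M^2s^2L$, which \eqref{old} does not provide; treating them together requires only $\mu_M^2s(s+L)$. The argument also gives the best possible coherence constant, $\kappa(\rho)$.

\appendix
\section{Proof of Proposition \ref{sharp}}

Let $p$ be a large integer. Let $x$ have $p^2$ entries equal to $\rho/p$, followed by $p$ entries equal to $\sqrt{(1-\rho^2)/p}$. Let $y$ have $p^3$ entries equal to $p^{-3/2}$. Both are unit vectors, so
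$$
G_0=\begin{bmatrix}I&xy^{\top}\\yx^{\top}&I\end{bmatrix}
$$
is positive semidefinite, of order $d=p^3+p^2+p$, and annihilates $h=(x,-y)$.

Write $G_0$ as the Gram matrix of $d$ vectors in $\mathbb R^d$, and read each vector as the coefficients of a polynomial in $z^{-1}$ of degree less than $d$. This gives two orthonormal families $\{\phi_k\}$ and $\{\psi_l\}$. Take $N=p^{11}$ and $m=p^{10}$, and append $z^{-d},\dots,z^{-(N-1)}$ to the first family, so that $n=N$. Each family can be completed to an ORF basis. Averaging over the $N$-th roots of unity reproduces the inner products of these polynomials exactly. Therefore \eqref{gram} holds, $\mu_M^2\le d$, and $Ah=0$ once $h$ is extended by zeros.

Let $T_1$ consist of the first $p^2$ columns of $\Phi$, and $T_2$ of all columns of $\Psi$. Then
$$
\|B\|=\rho,\qquad \mu^2s=\frac{1-\rho^2}p+O(p^{-2}),\qquad
R:=\|h_{T^c}\|_1=\sqrt{p(1-\rho^2)}.
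$$
If $\tau^{\top}h_T>R$, recovery fails for every $\Omega$, since for small $\lambda>0$
$$
\|\theta-\lambda h\|_1=\|\theta\|_1-\lambda(\tau^{\top}h_T-R)<\|\theta\|_1 .
$$

Now $\tau^{\top}h_T=\rho X+Y$, where $X$ and $Y$ are independent sums of $p^2$ and $p^3$ random signs, normalized to have variance one. For large $k$ and $0\le u\le k^{1/4}$, such a sum of $k$ signs exceeds $u$ with probability at least $c_0k^{-1/2}e^{-u^2/2}$, where $c_0>0$ is absolute. This is Stirling's formula applied to the first attainable value above $u$. Consequently
$$
P(\tau^{\top}h_T>R)\ge P\Big(X>\frac{\rho R}{1+\rho^2}\Big)P\Big(Y>\frac R{1+\rho^2}\Big)
\ge c_0^2\,p^{-5/2}e^{-R^2/(2+2\rho^2)}.
$$
For large $p$ this exceeds $6\delta$, where we choose $\delta=p^{-3}e^{-R^2/(2+2\rho^2)}$. With this choice,
$$
2L=\frac{1-\rho^2}{1+\rho^2}\,p+O(\log p),
\qquad\mbox{so}\qquad \mu\sqrt{2sL}\to\kappa(\rho)<c\quad(p\to\infty).
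$$
Thus $\Delta>0$ for large $p$, and $4/\Delta^2=O(L)=O(p)$. The right side of \eqref{old} is $O(p^9)$, which is eventually less than $m$.
\hfill$\Box$

\section{Proof of Corollary \ref{cor}(b) up to $\rho_0$}

Theorem \ref{main} already gives (b) for each $\rho<\rho_0$, but with a constant that grows as $\rho\to\rho_0$. To keep it bounded, we compare $w$ with $w^0=F^{-1}\tau$.

For $\rho\le\rho_0$ we have $\gamma\ge\sqrt{2L}\,\Delta_+>0$, and so $L/\gamma^2\le1/(2\Delta_+^2)$. For a suitable absolute $C$, \eqref{old} therefore implies
$$
m\ge5100\,\mu_M^2\,s\,(s+L/\gamma^2).
$$
Put $\eta=\gamma/10$ and $u_t=F^{-1}g_t$, where $g_t^*$ is row $t$ of $D$. Lemma \ref{block} gives $\sqrt{2L}\,\|u_t\|_2\le1-\gamma$. Outside an event of probability $4\delta$, the following three statements hold.

(1) The rows of $E$ have $l_1$ norm at most $\frac14$, by Lemma \ref{rows}. As $\rho<\frac12$, this gives $\|\widehat F^{-1}\|\le4$.

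(2) We have $\|Ex\|_\infty\le\eta\|x\|_2/\sqrt s$ for $x=w^0,u_1,\dots,u_n$. Indeed, these vectors are independent of the samples. Apply \eqref{tail} with $\epsilon=\eta$ to each nonzero one, rescaled to norm $\sqrt s$ and multiplied by $\pm1,\pm i$. The failure probability is at most $4n(n+1)e^{-3L}\le\delta$. In particular, $\|Ew^0\|_\infty\le2\eta$ and $\|E_Tu_t\|_2\le\eta\|u_t\|_2$.

(3) We have $\|Dw^0\|_\infty\le1-\gamma$ and $\|D(w-w^0)\|_\infty\le4\eta$. To see this, note that
$$
(Dw^0)_t=u_t^*\tau,\qquad \big(D(w-w^0)\big)_t=-(\widehat F^{-1}E_Tu_t)^*\tau .
$$
Apply \eqref{hoef} to these $2n$ forms, conditionally on any samples for which $\widehat F$ is invertible. Then bound the norms of their coefficients by (1) and (2).

Let $\zeta=\xi-Dw^0$. Since $w=\tau-\xi_T$ and $w^0=\tau-(Dw^0)_T$, we have $w-w^0=-\zeta_T$. The identity
$$
\zeta=D(w-w^0)+Ew^0+E(w-w^0)
$$
now gives $\|\zeta\|_\infty\le6\eta+\frac14\|\zeta\|_\infty$, that is, $\|\zeta\|_\infty\le8\eta$. Hence $\|\xi\|_\infty\le1-\gamma+8\eta<1$, and Lemma \ref{dual} applies.
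\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{1} D. L. Donoho and X. Huo, ``Uncertainty principles and ideal atomic decomposition,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.

\bibitem{2} M. Elad and A. M. Bruckstein, ``A generalized uncertainty principle and sparse representation in pairs of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.

\bibitem{3} D. Xiong, L. Chai and J. Zhang, ``Uncertainty principle and sparse reconstruction in pairs of orthonormal rational function bases,'' arXiv:1712.02981, 2017.

\bibitem{4} D. Xiong, L. Chai and J. Zhang, ``Sparse system identification in pairs of FIR and TM bases,'' arXiv:1805.03853, 2018.

\bibitem{5} E. J. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' \emph{Inverse Problems}, vol. 23, 2007.

\bibitem{6} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

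\bibitem{7} B. Adcock, C. Boyer and S. Brugiapaglia, ``On oracle-type local recovery guarantees in compressed sensing,'' arXiv:1806.03789, 2018.

\bibitem{8} P. Ciuciu and A. Kazeykina, ``Anisotropic compressed sensing for non-Cartesian MRI acquisitions,'' arXiv:1910.14513, 2019.

\bibitem{9} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{10} R. Kueng and D. Gross, ``RIPless compressed sensing from anisotropic measurements,'' \emph{Linear Algebra Appl.}, vol. 441, 2014; arXiv:1205.1423.

\bibitem{11} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{12} J. A. Tropp, ``Greed is good: algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{13} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, 2009.

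\bibitem{14} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, 2008.

\end{thebibliography}

\end{document}
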